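# Learning from Multiple Outlooks at Near-Optimal Rates in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a classification task whose data lie in several feature spaces, or outlooks. The outlooks share no samples and are related by unknown affine maps. With $c$ Gaussian classes in dimension $d$, a single outlook needs order $cd^2/\varepsilon^2$ labels to reach excess risk $\varepsilon$. We give a polynomial-time algorithm that needs only $\tilde O((d^2+cd)/\varepsilon^2)$ target labels when a well-sampled second outlook is available. For a known source and a rigid map, $O(d^2\log d/\varepsilon^2)$ labels suffice for any number of classes, which is optimal up to the logarithm. We also show that nearly $\sqrt c$ small outlooks can be pooled with the same error, up to a constant, as if their maps were known. The bounds involve no eigengap, separation or condition number, and the maps need not be identifiable.

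## 1. Introduction

One task is often recorded in several ways. Two users may wear different sensors, or two speakers may use different microphones. Harel and Mannor (2011) called such representations *outlooks*. They proposed to map one outlook to another by matching class moments, and then to train on the mapped data. Their experiments show that this can beat learning in the target alone.

This raises a basic question: how many labels can another outlook save, and can an efficient algorithm realize the saving?

Counting parameters suggests an answer. Gaussian classes have about $cd^2$ parameters, whereas an affine map common to all classes has about $d^2$. An outlook might therefore save a factor of $c$. The obstacle is computational. Fitting one map to many covariances is a nonconvex problem that contains Max-Cut. Matching principal directions avoids this problem, but it needs spectral gaps and enough target labels to estimate the classes separately.

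We show that the saving can be obtained in polynomial time without gap assumptions. We replace the map by a semidefinite relaxation and use the relaxed solution, without rounding, to transport the source discriminants. The relaxation has order $d^4$ variables. Our main finding is that, whatever the classes are, it overfits about as much as a model with $d^2$ parameters.

The table gives the squared excess risk, without logarithmic factors, when the target has $n$ labels.

| Available data | Polynomial time | Lower bound |
|---|---|---|
| Target alone | $cd^2/n$ (standard) | $cd^2/n$ |
| Source of size $N\ge n$, affine map | $cd^2/N+(d^2+cd)/n$ | $cd^2/N+d^2/n$ |
| Known source, rigid map | $d^2/n$ | $d^2/n$ |
| $m\le\sqrt c$ sources of size $n$, affine maps, at least about $d$ labels per class | $cd^2/(mn)$ | $cd^2/(mn)$ |

In the third row, most classes may be absent from the target sample. In the fourth, every outlook may be too small to learn from alone.

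## 2. Related work

Harel and Mannor (2011) fit a rotation and a translation to each class. Under a Gaussian mixture assumption they bound the number of samples per class needed to estimate the rotation. The bound rests on eigenvector perturbation, so its constant depends on spectral gaps, and it does not address classification risk. We keep their distributional assumption but use one map for all classes. Some restriction of this kind is necessary for affine maps, since any two nondegenerate Gaussians are affinely equivalent.

Tasks related by transformations were studied by Ben-David et al. (2002), who gave bounds based on VC dimension. Such arguments yield parametric rates if running time is ignored. Fitting one affine map to many Gaussians is a standard method of speaker adaptation, where it is done by local iteration (Gales, 1998). Clum et al. (2019) analyze affine matching with paired samples, and Han et al. (2023) study the alignment of one covariance under a permutation.

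Approximate equivalence of matrix tuples has also been studied as a computational problem. Allen-Zhu et al. (2018) distinguish orbit distance $\varepsilon$ from roughly $\varepsilon^{1/\mathrm{poly}(c,d)}$. Chizewer et al. (2026) treat random tensors under inverse-polynomial noise. Naor et al. (2013) approximate related maximization problems within a constant factor, which does not give vanishing error. We know of no earlier polynomial-time method that attains the rates above for arbitrary Gaussian classes.

The closest results in spirit recover *signs* from noisy pairwise measurements on an arbitrary graph (Makarychev et al., 2015; Guruswami et al., 2023). That setting is analogous to diagonal orthogonal maps in ours.

We borrow several techniques. Guédon and Vershynin (2016) transfer a uniform deviation bound from a nonconvex set to its semidefinite relaxation. The Gaussian sampling that we use for this transfer is due to Nemirovski (2007) and So (2011). The constraints in Section 5 are those of the $\delta$-related tuples of Haagerup (1985), and the reweighting there adapts that of Cohen et al. (2015). Our main step is to factor the noise through a linear residual whose squared norm is the population objective. This gives errors of order $1/n$ without a gap assumption.

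## 3. Mapping Two Outlooks

### 3.1 Problem Setting

Outlook $0$ is the target and outlooks $1,\dots,m$ are the sources. They share the labels $y\in\{1,\dots,c\}$ and known class weights $w_y>0$. Class $y$ of outlook $j$ has law $P_{jy}=\mathcal N(\mu_{jy},\Sigma_{jy})$ on $\mathbb R^d$, with $\Sigma_{jy}\succ0$.

We use homogeneous coordinates $\bar x=(x,1)\in\mathbb R^p$, where $p=d+1$. An affine map is then a $p\times p$ matrix with last row $e_p^T$. Define
$$L_{jy}=\begin{pmatrix}\Sigma_{jy}^{1/2}&\mu_{jy}\\0&1\end{pmatrix},\qquad M_{jy}=L_{jy}L_{jy}^T=\mathbb E\,\bar x\bar x^T .$$
For symmetric $K$, let $P[K]$ be the Gaussian with density proportional to $\exp(-\bar x^TK\bar x/2)$. If this function is not integrable, let $P[K]$ be any fixed Gaussian. Thus $P_{jy}=P[M_{jy}^{-1}]$.

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{op}$ for the operator norm. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$. Let $J(P,Q)=\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)$.

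**Assumption 1.** For each source $j$ there is an invertible affine map $G_j$ such that
$$\sum_y w_y\,J(G_jP_{0y},P_{jy})\le\varepsilon_0,$$
and all singular values of all the matrices $L_{jy}^{-1}G_jL_{0y}$ lie in $[1/2,2]$.

If the outlooks are exact affine images of one another, these matrices are orthogonal and the assumption holds with $\varepsilon_0=0$. It places no restriction on the classes within an outlook.

For class $y$ the learner receives $nw_y$ target samples, and two batches of $Nw_y$ samples from each source. We take these numbers to be integers, with $N\ge n$. The learner outputs estimates $\hat P_y$, with loss
$$\mathcal L=\sum_y w_y\,\mathrm{TV}(\hat P_y,P_{0y})^2 .$$
The plug-in classifier $\arg\max_y w_y\hat p_y(x)$ has excess risk at most $\sum_yw_y\|\hat p_y-p_{0y}\|_{L^1}\le2\sqrt{\mathcal L}$.

### 3.2 The relaxed mapping algorithm

From a batch of $\nu$ samples of one class we form
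$$\hat M=\frac1\nu\sum_t\bar x_t\bar x_t^T,\qquad \hat K=\frac{\nu-d-2}{\nu}\,\hat M^{-1}+\frac2\nu\,e_pe_p^T . \tag{1}$$
These are unbiased for $M$ and $M^{-1}$ (Lemma 6).

For an affine map $S$ with inverse $T$,
$$2J(SP_{0y},P_{1y})=\operatorname{tr}(M_{1y}^{-1}SM_{0y}S^T)+\operatorname{tr}(M_{0y}^{-1}TM_{1y}T^T)-2p. \tag{2}$$
This is quadratic in the pair $(S,T)$, as is the requirement that $T$ invert $S$. We replace the pair by a finite family $z_k=(S_k,T_k)$ of pairs of arbitrary $p\times p$ matrices, and solve
$$\begin{aligned}
\min\quad&\sum_yw_y\sum_k\Big[\operatorname{tr}(\hat K_{1y}S_k\hat M_{0y}S_k^T)+\operatorname{tr}(\hat K_{0y}T_k\hat M_{1y}T_k^T)\Big]\\
\text{subject to}\quad&\sum_kT_kS_k=\sum_kS_kT_k=I,\quad\text{and for all }y,\\
&\sum_kS_k\hat M_{0y}S_k^T\preceq16\hat M_{1y},\qquad\sum_kS_k^T\hat M_{1y}^{-1}S_k\preceq16\hat M_{0y}^{-1},\\
&\sum_kT_k\hat M_{1y}T_k^T\preceq16\hat M_{0y},\qquad\sum_kT_k^T\hat M_{0y}^{-1}T_k\preceq16\hat M_{1y}^{-1}.
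\end{aligned}\tag{3}$$
Every expression is linear in $Z=\sum_kz_kz_k^T$. Hence (3) is a semidefinite program whose matrix variable has order $2p^2$.

**Algorithm 1** (*Relaxed mapping of two outlooks*)

1. Discard the classes with $nw_y<\nu_0:=C_0(d+\log(cmN))$, where $C_0$ is a large constant. Their estimates are arbitrary.
2. Compute (1) from the target sample and from the first source batch.
3. Solve (3) to additive accuracy $1/(mN)$. If it is infeasible, return arbitrary estimates.
4. Compute $\hat K'_{1y}$ from the second source batch.
5. **Output** $K_y=\sum_kS_k^T\hat K'_{1y}S_k$ and $\hat P_y=P[K_y]$.

*Remark 1.* An outlook may also be an injective affine image in a space of higher dimension. Almost surely, $d+1$ of its samples span its support, and we may work in coordinates on that span.

## 4. Extension to Multiple outlooks

With $m$ sources, we run Algorithm 1 between the target and each source $j$, obtaining matrices $K_y^{(j)}$. We output
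$$\hat P_y=P\Big[\frac1m\sum_{j=1}^mK_y^{(j)}\Big]. \tag{4}$$
The second batches are independent of the fitted relaxations, so their errors average out. When the outlooks have comparable sizes, each can serve as the target in turn.

## 5. Extension to Many classes

Algorithm 1 needs about $d$ target samples from each class that it retains. We remove this requirement when the source laws are known and $GP_{0y}=P_{1y}$ for an unknown rigid motion $G$. Here the target sample consists of $n$ independent pairs $(x_t,y_t)$, with labels drawn from $w$.

Write $L_y=L_{1y}$. For $z=\left(\begin{smallmatrix}S&s\\0&\alpha\end{smallmatrix}\right)$ with $S\in\mathbb R^{d\times d}$, put
$$O(z)=\begin{pmatrix}S&0\\0&\alpha\end{pmatrix},\qquad\Delta_y(z)=L_y^{-1}zL_y-O(z).$$
These matrices $z$ form a space of dimension $D=d^2+d+1$. Given weights $u_y\in(0,1]$, define the positive definite quadratic form
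$$\mathcal E(z)=\|O(z)\|^2+n\sum_yw_yu_y\|\Delta_y(z)\|^2 .$$
The *leverage* of class $y$ is $l_y=\sum_i\|\Delta_y(f_i)\|^2$, where $(f_i)$ is any $\mathcal E$-orthonormal basis. It is computed without the target data.

**Algorithm 2** (*Relaxed rigid mapping*)

1. Set $\theta=1/(C_0\log(2d/\delta))$, where $\delta$ is the allowed failure probability. If $n\le2D/\theta$, return arbitrary estimates.
2. Set all $u_y=1$. While some class has $u_yl_y>\theta$, halve its $u_y$ and recompute the leverages.
3. Solve, to additive accuracy $1$,
$$\min\sum_tu_{y_t}\sum_k\|L_{y_t}^{-1}z_k\bar x_t\|^2\quad\text{s.t.}\quad\sum_kO(z_k)^TO(z_k)=\sum_kO(z_k)O(z_k)^T=I. \tag{5}$$
4. **Output** $\hat P_y=P\big[\sum_kz_k^TM_{1y}^{-1}z_k\big]$ for every class, observed or not.

*Remark 2.* Harel and Mannor precede their rotation with a scaling stage that may use unlabeled data. If the mean and covariance of the unlabeled target distribution are known, whitening both outlooks turns any invertible affine map into an orthogonal one. Algorithm 2 then applies.

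## 6. Analysis

### 6.1 Probabilistic Interpretation

A feasible family for (3) defines a Gaussian random pair $(S,T)=\sum_k\gamma_kz_k$ with $\mathbb E\,TS=\mathbb E\,ST=I$. Algorithm 1 scores a target point by the expected source score of its image under $S$.

This random pair may be a poor solution to the mapping problem. However, it lies in a space of dimension only $2p^2$, and it expands every class by a factor of at most about $\sqrt{\log(cd)}$. These two facts suffice to bound the sampling noise, because the noise is bilinear. We therefore use Gaussian rounding only in the proof.

### 6.2 Sample complexity bounds

**Theorem 1.** *Suppose that Assumption 1 holds. Let $\ell=\log(2cd)$, and let $\omega\le c\nu_0/n$ be the total weight of the discarded classes. The estimator (4) is computable in polynomial time and satisfies*
$$\mathbb E\,\mathcal L\le C\left(\varepsilon_0+\frac{cd^2}{mN}+\frac{\ell d^2}{n}+\ell d^2\sqrt{\frac c{nN}}\right)+\omega .$$

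For two outlooks, the arithmetic-geometric mean inequality gives
$$\mathbb E\,\mathcal L\lesssim\varepsilon_0+\frac{cd^2}N+\frac{\ell^2d^2}n+\omega .$$
For $m\le\sqrt c/\ell$ sources with $N=n$,
$$\mathbb E\,\mathcal L\lesssim\varepsilon_0+\frac{cd^2}{mn}+\omega .$$
Note that $\omega=0$ once every class has $\nu_0$ target samples. Learning a class from the target alone takes order $d^2$ samples.

**Theorem 2.** *In the setting of Section 5, Algorithm 2 runs in polynomial time and, with probability at least $1-\delta$,*
$$\mathcal L\le C\,\frac{d^2\log(2d/\delta)}n .$$

This bound does not depend on the number of classes, or on their weights, means or covariances. The proofs are in Appendices A.1 and A.2.

### 6.3 Lower bounds

The next bounds hold for classification itself. Their squares are therefore also lower bounds on $\mathbb E\,\mathcal L$, up to constants.

**Theorem 3.** *Let $d\ge3$, let $c$ be even, and let $w_y=1/c$. Under either sampling scheme, every learner has an instance with $\varepsilon_0=0$ on which its expected excess risk is at least:*

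*(a) $C^{-1}\min\{1,d/\sqrt n\}$, even if the source laws are known and the maps are rotations;*

*(b) $C^{-1}\min\{1,d\sqrt{c/(n+2mN)}\}$, even if all maps are known. Here $m=0$ is allowed.*

Our algorithms return classifiers rather than maps. A guarantee that is linear in $\varepsilon_0$ appears to require this.

**Proposition 4.** *Suppose that a polynomial-time algorithm, given the exact laws of two outlooks satisfying Assumption 1, finds an affine map $\hat G$ with $\sum_yw_y\mathrm{TV}(\hat GP_{0y},P_{1y})^2\le C\varepsilon_0$. Then Min-Uncut has a polynomial-time constant-factor approximation.*

Such an approximation is NP-hard under the Unique Games Conjecture (Khot et al., 2007), a proof of which has been announced (OpenAI, 2026). Appendices A.3 and A.4 prove the two statements.

## 7. Future Work

Several questions remain. For sources of equal size, our bound stops improving at about $\sqrt c$ sources, and we do not know whether an efficient algorithm can go further. We also do not know whether the term $\omega$ can be removed for general affine maps without unlabeled data. Proposition 4 does not rule out an efficient estimate of a single map at the optimal rate when $\varepsilon_0=0$. Finally, our analysis is limited to Gaussian classes, and we have not tested the algorithms on data.

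## A. Appendix

### A.1 Proof of Theorem 1

We begin with three lemmas. A random variable $X$ is called $s$-subgaussian if $\mathbb Ee^{tX}\le e^{t^2s^2/2}$ for all real $t$. The parameters of subgaussian variables add under summation, even without independence.

**Lemma 5** (From quadratic forms to distributions). *For symmetric $K$,*
$$\mathrm{TV}(P[K],P_{0y})\le2\|L_{0y}^TKL_{0y}-I\|.$$

*Proof.* By affine invariance take $L_{0y}=I$. We may assume $r=\|K-I\|\le1/2$. Let $I+E$ be the upper left $d\times d$ block of $K$, and let $f$ consist of the first $d$ entries of its last column. Then
$$2\,\mathrm{KL}(\mathcal N(0,I)\,\|\,P[K])=\operatorname{tr}E-\log\det(I+E)+f^T(I+E)^{-1}f\le\|E\|^2+2\|f\|^2\le r^2 .$$
Apply Pinsker's inequality. ∎

**Lemma 6** (Noise of the moment estimates). *For a batch of size $\nu\ge Cd$, let $A=L^{-1}\hat ML^{-T}$ and $A^\sharp=L^T\hat KL$. The event $\mathcal G=\{\|A-I\|_{op}\le1/2\}$ has probability at least $1-2e^{-\nu/C}$. Conditionally on $\mathcal G$, each of $A$ and $A^\sharp$ has the form $I+B+V$, where:*

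- *$B$ is deterministic and $\|B\|\le Ce^{-\nu/C}$;*
- *$V$ is centered, and $\langle V,U\rangle$ is $C\|U\|/\sqrt\nu$-subgaussian for every fixed $U$.*

*In particular, $\mathbb E\|V\|^2\lesssim p^2/\nu$.*

*Proof.* We have $A=\bar X\bar X^T/\nu$, where $\bar X$ is a standard Gaussian $d\times\nu$ matrix $X$ with a row of ones appended. Its columns are independent, isotropic and subgaussian. The bound on $\Pr(\mathcal G)$ is the standard estimate for such matrices (Vershynin, 2012, Theorem 5.39).

Clearly $\mathbb EA=I$. Let $h$ and $Q$ be the empirical mean and covariance of the columns of $X$. They are independent, $h\sim\mathcal N(0,I/\nu)$, and $\nu Q$ is Wishart with $\nu-1$ degrees of freedom. Also
$$A^{-1}=\begin{pmatrix}Q^{-1}&-Q^{-1}h\\-h^TQ^{-1}&1+h^TQ^{-1}h\end{pmatrix}.$$
The inverse Wishart moments (von Rosen, 1988) are
$$\mathbb EQ^{-1}=\frac{\nu I}{\nu-d-2},\qquad\mathbb E\|Q^{-1}\|^2=\frac{\nu^2d(\nu-2)}{(\nu-d-1)(\nu-d-2)(\nu-d-4)}.$$
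Since $L^Te_p=e_p$, we have $A^\sharp=\big((\nu-d-2)A^{-1}+2e_pe_p^T\big)/\nu$. Hence $\mathbb EA^\sharp=I$ and $\mathbb E\|A^\sharp\|^2\lesssim d$. Likewise $\mathbb E\|A\|^2\lesssim d$. By the Cauchy–Schwarz inequality, conditioning on $\mathcal G$ shifts either mean by at most $C\sqrt{d\Pr(\mathcal G^c)}$. This bounds $B$.

On $\mathcal G$ we have $\|\bar X\|_{op}\le\sqrt{3\nu/2}$ and $\|A^{-1}\|_{op}\le2$. So on this set both $A$ and $A^\sharp$ are $C/\sqrt\nu$-Lipschitz functions of $X$ in Frobenius norm. Extend the inner product with $U$ to a function of all $X$ with the same Lipschitz constant, and apply Gaussian concentration. Conditioning on an event of probability at least $1/2$ and recentering changes the subgaussian parameter by a constant factor. ∎

**Lemma 7** (Random bilinear forms). *Let $|\cdot|$ and $|\cdot|'$ be seminorms on $\mathbb R^q$. Let $\xi$ be a random bilinear form such that each $\xi(z,z')$ is $s|z||z'|'$-subgaussian. Then*
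$$\mathbb E\sup_{|z|\le1,\ |z'|'\le1}\xi(z,z')^2\lesssim qs^2 .$$

*Proof.* Almost surely $\xi$ vanishes on the null spaces of the seminorms, so we pass to the quotients. Each unit ball has a $1/4$-net, in its own norm, of size at most $9^q$. The supremum of $|\xi|$ is at most twice its maximum over the two nets. A union bound completes the proof. ∎

We also use the following inequality (Tropp, 2012, Theorem 1.5). If $\gamma_k$ are independent standard Gaussians, and $p\times p$ matrices $A_k$ satisfy $\sum_kA_kA_k^T\preceq vI$ and $\sum_kA_k^TA_k\preceq vI$, then
$$\Pr\Big(\Big\|\sum_k\gamma_kA_k\Big\|_{op}\ge t\Big)\le2p\,e^{-t^2/(2v)}. \tag{6}$$

*Proof of Theorem 1.* The discarded classes contribute at most $\omega$. From now on, $y$ ranges over the other classes.

We condition on $\mathcal G$ for every batch of every class. This preserves the independence of the batches. By the choice of $\nu_0$, the excluded event has probability at most $1/(mN)$, and every bias in Lemma 6 satisfies $p\|B\|\le1/(mN)$. Steps 1–4 concern one source, which we call outlook 1.

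**Step 1: standardized coordinates.** For $z=(S,T)$ define the linear maps
$$\sigma_y(z)=L_{1y}^{-1}SL_{0y},\qquad\tau_y(z)=(L_{0y}^{-1}TL_{1y})^T,\qquad\Delta_y(z)=\sigma_y(z)-\tau_y(z).$$
This residual $\Delta_y$ replaces the one of Section 5 throughout the present proof. Put
$$|z|^2=\sum_yw_y\|\Delta_y(z)\|^2,\qquad|z|_\infty=\max_y\max\{\|\sigma_y(z)\|_{op},\|\tau_y(z)\|_{op}\}.$$
Neither quantity depends on the sample. For a family $Z=(z_k)$, let
$$e_y(Z)=\sum_k\|\Delta_y(z_k)\|^2,\qquad e(Z)=\sum_yw_ye_y(Z).$$

Fix $y$ and abbreviate $\sigma_k=\sigma_y(z_k)$, and similarly $\tau_k$ and $\Delta_k$. The equality constraints of (3) read
$$\sum_k\tau_k^T\sigma_k=\sum_k\sigma_k\tau_k^T=I. \tag{7}$$
On $\mathcal G$, the inequality constraints imply
$$\sum_k\sigma_k\sigma_k^T,\quad\sum_k\sigma_k^T\sigma_k,\quad\sum_k\tau_k\tau_k^T,\quad\sum_k\tau_k^T\tau_k\ \preceq\ 48I. \tag{8}$$

Let $Z_*$ be the family consisting of the single pair $(G_1,G_1^{-1})$. By Assumption 1 it satisfies the constraints with $12$ in place of $16$, and by (2) it has $e(Z_*)\le2\varepsilon_0$. The feasible set is bounded by (8). Adding a small multiple of the identity to the matrix of $Z_*$ gives a strictly feasible point. So (3) can be solved to the required accuracy in polynomial time.

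**Step 2: factoring the noise.** Let $W_{jy}$ and $V_{jy}$ be the centered parts of $A$ and $A^\sharp$ in Lemma 6. By (8), dropping the biases changes the objective by $O(1/(mN))$ on the feasible set. After they are dropped, class $y$ contributes $w_y$ times
$$\sum_k\Big[\operatorname{tr}\big((I+V_{1y})\sigma_k(I+W_{0y})\sigma_k^T\big)+\operatorname{tr}\big((I+V_{0y})\tau_k^T(I+W_{1y})\tau_k\big)\Big].$$
By (7), the noise-free part is $\sum_k(\|\sigma_k\|^2+\|\tau_k\|^2)=2p+e_y(Z)$. The terms linear in the noise involve four sums, and (7) expresses each through the residual:
$$\begin{aligned}\sum_k\sigma_k\sigma_k^T&=I+\sum_k\sigma_k\Delta_k^T,&\qquad\sum_k\sigma_k^T\sigma_k&=I+\sum_k\Delta_k^T\sigma_k,\\\sum_k\tau_k^T\tau_k&=I-\sum_k\tau_k^T\Delta_k,&\sum_k\tau_k\tau_k^T&=I-\sum_k\Delta_k\tau_k^T .\end{aligned}\tag{9}$$
Hence the objective is
$$F(Z)=F_0+e(Z)+\sum_k\xi(z_k,z_k)+\sum_k\zeta(z_k,z_k)+O\big(1/(mN)\big), \tag{10}$$
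where $F_0$ does not depend on $Z$. With a prime denoting evaluation at $z'$, the two bilinear forms are
$$\begin{aligned}\xi(z,z')&=\sum_yw_y\Big[\langle V_{1y},\sigma_y'\Delta_y^T\rangle+\langle W_{0y},\Delta_y^T\sigma_y'\rangle-\langle V_{0y},\tau_y'^{\,T}\Delta_y\rangle-\langle W_{1y},\Delta_y\tau_y'^{\,T}\rangle\Big],\\\zeta(z,z')&=\sum_yw_y\Big[\langle V_{1y},\sigma_yW_{0y}\sigma_y'^{\,T}\rangle+\langle W_{1y},\tau_yV_{0y}\tau_y'^{\,T}\rangle\Big].\end{aligned}$$

**Step 3: the noise on single pairs.** Let
$$a=\sup_{|z|\le1,\ |z'|_\infty\le1}|\xi(z,z')|,\qquad b=\sup_{|z|_\infty\le1,\ |z'|_\infty\le1}|\zeta(z,z')|.$$
Each of the four sums in $\xi$ has independent terms. For $|z|\le1$ and $|z'|_\infty\le1$, its squared subgaussian parameter is at most
$$C\sum_y\frac{w_y^2\|\Delta_y(z)\|^2}{nw_y}\le\frac Cn .$$
Lemma 7, with $q=2p^2$, gives $\mathbb Ea^2\lesssim d^2/n$.

For $\zeta$, condition on the target sample. On the unit balls its squared subgaussian parameter is at most
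$$C\sum_y\frac{w_y^2\big(\|W_{0y}\|^2+\|V_{0y}\|^2\big)}{Nw_y},$$
whose expectation is $O(cd^2/(nN))$. Lemma 7 and Jensen's inequality give $\mathbb Eb\lesssim d^2\sqrt{c/(nN)}$.

**Step 4: the noise on the relaxation.** Fix the sample and any feasible $Z$. Let $z=\sum_k\gamma_kz_k$ with fresh standard Gaussians $\gamma_k$. Then $\mathbb E_\gamma|z|^2=e(Z)$. By (6), (8) and a union bound over the classes, $\mathbb E_\gamma|z|_\infty^2\lesssim\ell$. Therefore
$$\Big|\sum_k\xi(z_k,z_k)\Big|=|\mathbb E_\gamma\,\xi(z,z)|\le a\,\mathbb E_\gamma\big[|z|\,|z|_\infty\big]\lesssim a\sqrt{\ell\,e(Z)} .$$
In the same way, $|\sum_k\zeta(z_k,z_k)|\lesssim\ell b$. Substituting in (10), every feasible $Z$ satisfies
$$|F(Z)-F_0-e(Z)|\le\tfrac12e(Z)+C\ell(a^2+b)+\frac C{mN} .$$
Comparing the computed solution $\hat Z$ with $Z_*$ gives
$$\mathbb E\,e(\hat Z)\lesssim\varepsilon_0+\frac{\ell d^2}n+\ell d^2\sqrt{\frac c{nN}}+\frac1{mN}. \tag{11}$$

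**Step 5: transport and averaging.** Let $\hat Z_j$ be the solution for source $j$, with standardized matrices $\sigma_{jk}$ for class $y$. Define $\Phi_j(U)=\sum_k\sigma_{jk}^TU\sigma_{jk}$. By (8) and the Cauchy–Schwarz inequality,
$$\langle U',\Phi_j(U)\rangle=\sum_k\langle\sigma_{jk}U',U\sigma_{jk}\rangle\le48\|U'\|\|U\| ,$$
so $\|\Phi_j(U)\|\le48\|U\|$. By (8) and (9), $\|\Phi_j(I)-I\|^2\le48\,e_y(\hat Z_j)$.

Applying Lemma 6 to the second batch, we have
$$L_{0y}^TK_y^{(j)}L_{0y}=\Phi_j(I)+\Phi_j(B_j')+\Phi_j(V_j').$$
Given the target sample and the first batches, the last terms are centered and independent over $j$. Consequently
$$\mathbb E\Big\|\frac1m\sum_jL_{0y}^TK_y^{(j)}L_{0y}-I\Big\|^2\lesssim\frac1m\sum_j\mathbb E\,e_y(\hat Z_j)+\frac1{mN}+\frac{d^2}{mNw_y}.$$
Multiply by $w_y$, sum over $y$, and apply Lemma 5 and (11). ∎

### A.2 Proof of Theorem 2

We need a consequence of the matrix Bernstein inequality.

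**Lemma 8.** *Let $(y_t,X_t)$ be independent, with $X_t$ symmetric of order $q$. Suppose that, given $y_t$, the entries of $X_t$ are polynomials of degree at most two in a Gaussian vector, and that $\mathbb E[\|X_t\|_{op}^2\mid y_t]\le r^2$. Let $v=\|\sum_t\mathbb EX_t^2\|_{op}$. With probability at least $1-\delta$,*
$$\Big\|\sum_t(X_t-\mathbb EX_t)\Big\|_{op}\lesssim\sqrt{v\log(2q/\delta)}+r\log(2q/\delta).$$

*Proof.* Centering at most doubles $r$ and does not increase $v$, so assume $\mathbb EX_t=0$. A Gaussian polynomial $F$ of degree at most two, with values in a normed space, satisfies $\|F\|_{L^k}\le Ck\|F\|_{L^2}$ for $k\ge2$ (de la Peña and Giné, 1999, Section 3.2). Apply this and the Cauchy–Schwarz inequality conditionally on $y_t$. For every vector $x$ and integer $k\ge2$,
$$|x^T\mathbb E[X_t^k]x|\le\mathbb E\big[\|X_t\|_{op}^{k-2}\|X_tx\|^2\big]\le C(Ckr)^{k-2}\,\mathbb E\|X_tx\|^2 .$$
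Thus $\mathbb E(\pm X_t)^k\preceq\frac{k!}2R^{k-2}A_t^2$, with $R=Cr$ and $A_t^2=C\,\mathbb EX_t^2$. Under this condition, Theorem 6.2 of Tropp (2012) gives
$$\Pr\Big(\lambda_{\max}\Big(\pm\sum_tX_t\Big)\ge s\Big)\le q\exp\left(-\frac{s^2/2}{\|\sum_tA_t^2\|_{op}+Rs}\right),$$
and the lemma follows. ∎

*Proof of Theorem 2.* Write $\ell=\log(2d/\delta)$. If $n\le2D/\theta$ the bound is trivial, so assume otherwise.

**Step 1: the weights.** Decreasing a weight decreases $\mathcal E$, and so cannot decrease any leverage. Hence, at all times, a class with $u_y<1$ has $u_yl_y>\theta/2$. Summing $\mathcal E(f_i)=1$ over $i$ gives $n\sum_yw_yu_yl_y\le D$. Therefore
$$\sum_{y:\,u_y<1}w_y\le\frac{2D}{n\theta}<1. \tag{12}$$
Some class thus keeps $u_y=1$, and $\mathcal E$ always dominates one of $c$ fixed positive definite forms. The leverages are then bounded by a number $l_{\max}$ whose logarithm is polynomial in the input length. The loop stops after $O(c\log(2+l_{\max}/\theta))$ halvings, with $u_yl_y\le\theta$ for all $y$.

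**Step 2: the basic inequality.** The substitution $z_k\mapsto z_kG^{-1}$ preserves the constraints of (5), and the weights do not depend on $G$. We may therefore assume $G=I$. Then $\bar x_t=L_{y_t}g_t$, where $g_t$ is a standard Gaussian vector with a $1$ appended. In particular, $\mathbb Eg_tg_t^T=I$.

Let $(z_k)$ be the computed solution, and put $O_k=O(z_k)$. The single matrix $z=I$ is feasible, and $\sum_k\|O_kg_t\|^2=\|g_t\|^2$. Hence
$$\sum_{t,k}u_{y_t}\|\Delta_{y_t}(z_k)g_t\|^2+2\sum_{t,k}u_{y_t}\langle\Delta_{y_t}(z_k)g_t,O_kg_t\rangle\le1. \tag{13}$$

Work in an eigenbasis of $\Sigma_{1y}$, with eigenvalues $\lambda_a$, and let $\pi_{ab}=\sum_k(S_k)_{ab}^2$. The constraints make $\pi$ doubly stochastic. So
$$\sum_k\langle\Delta_y(z_k),O_k\rangle=\sum_{a,b}\pi_{ab}\Big(\sqrt{\lambda_b/\lambda_a}-1\Big)\ge\frac12\sum_{a,b}\pi_{ab}\log\frac{\lambda_b}{\lambda_a}=0. \tag{14}$$
For $U\in\mathbb R^{p\times p}$ define the centered bilinear form
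$$\xi(z,U)=\sum_tu_{y_t}\Big(\langle\Delta_{y_t}(z)g_t,Ug_t\rangle-\langle\Delta_{y_t}(z),U\rangle\Big).$$
By (14), the second sum in (13) is at least $\sum_k\xi(z_k,O_k)$.

**Step 3: the quadratic term.** Let $H_t\succeq0$ be the matrix of the form $u_{y_t}\|\Delta_{y_t}(z)g_t\|^2$ in the basis $(f_i)$. Then
$$\sum_t\mathbb EH_t\preceq I,\qquad\mathbb E[\operatorname{tr}H_t\mid y_t]=u_{y_t}l_{y_t}\le\theta .$$
Gaussian variables $X$ and $Y$, centered or not, satisfy $\mathbb EX^2Y^2\le3\,\mathbb EX^2\,\mathbb EY^2$. It follows that
$$\mathbb E[(\operatorname{tr}H_t)^2\mid y_t]\le3\theta^2,\qquad\mathbb EH_t^2\preceq\mathbb E[(\operatorname{tr}H_t)H_t]\preceq3\theta\,\mathbb EH_t .$$
For $C_0$ large, Lemma 8 gives $\|\sum_t(H_t-\mathbb EH_t)\|_{op}\le1/2$ with probability at least $1-\delta/2$. On this event, for every $z$,
$$\sum_tu_{y_t}\|\Delta_{y_t}(z)g_t\|^2\ge\tfrac12\mathcal E(z)-\|O(z)\|^2. \tag{15}$$

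**Step 4: the cross term.** Define
$$\Lambda=pI+n\sum_yw_yu_y\sum_i\Delta_y(f_i)\Delta_y(f_i)^T,\qquad\|U\|_\Lambda^2=\operatorname{tr}(U^T\Lambda U).$$
Then $\operatorname{tr}\Lambda\le p^2+D\le2p^2$. The matrices $U_{ab}=\Lambda^{-1/2}e_ae_b^T$ form an orthonormal basis for this norm, and
$$\sum_{a,b}U_{ab}U_{ab}^T=p\Lambda^{-1}\preceq I .$$

Let $Y_t$ be the matrix of the $t$-th summand of $\xi$ in the bases $(f_i)$ and $(U_{ab})$. For every matrix $A$ we have $\operatorname{Var}(g_t^TAg_t)\le2\|A\|^2$. Since $u_y^2\le u_y$, the quadratic forms of $\sum_t\mathbb EY_tY_t^T$ and $\sum_t\mathbb EY_t^TY_t$ are bounded respectively by
$$2n\sum_yw_yu_y\sum_{a,b}\|\Delta_y(z)^TU_{ab}\|^2\le2\mathcal E(z),\qquad2n\sum_yw_yu_y\sum_i\|\Delta_y(f_i)^TU\|^2\le2\|U\|_\Lambda^2 .$$
Before centering, $Y_t$ has operator norm at most $\sqrt{\operatorname{tr}H_t}\,\|g_t\|/\sqrt p$, because $\Lambda\succeq pI$. Hence $\mathbb E[\|Y_t\|_{op}^2\mid y_t]\lesssim\theta$.

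Apply Lemma 8 to $\left(\begin{smallmatrix}0&Y_t\\Y_t^T&0\end{smallmatrix}\right)$. With probability at least $1-\delta/2$, for all $z$ and $U$,
$$|\xi(z,U)|\lesssim\sqrt{\ell\,\mathcal E(z)}\,\|U\|_\Lambda. \tag{16}$$

**Step 5: conclusion.** Let $E=\sum_k\mathcal E(z_k)$. The constraints give $\sum_k\|O_k\|^2=p$ and $\sum_k\|O_k\|_\Lambda^2=\operatorname{tr}\Lambda\le2p^2$. Combining (13)–(16) with the Cauchy–Schwarz inequality,
$$E/2-p\le1+Cp\sqrt{\ell E}.$$
Thus $E\lesssim p^2\ell$.

Put $e_y=\sum_k\|\Delta_y(z_k)\|^2$. In standardized coordinates, the output for class $y$ is
$$\sum_k\big(O_k+\Delta_y(z_k)\big)^T\big(O_k+\Delta_y(z_k)\big).$$
This differs from $I$ by at most $2\sqrt{e_y}+e_y$ in Frobenius norm. By Lemma 5 and the bound $\mathrm{TV}\le1$, we get $\mathrm{TV}(\hat P_y,P_{0y})^2\lesssim e_y$. The classes with $u_y=1$ therefore contribute at most $CE/n$ to $\mathcal L$. By (12), the others contribute at most $2D/(nθ)$. Both quantities are $O(d^2\ell/n)$. ∎

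### A.3 Proof of Theorem 3

We use the bound of Devroye et al. (2018):
$$\mathrm{TV}(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))\ge C^{-1}\min\{1,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|\}. \tag{17}$$

*Proof.* Let $r=2\lfloor(d-1)/2\rfloor$, and let $A_0$ be an $r\times r$ diagonal sign matrix of trace zero. Fix a small $\eta>0$ and put $t=\eta/\sqrt r$.

Group the classes into pairs. On the first $r$ coordinates, the two classes of pair $i$ have densities $p_\pm$ of $\mathcal N(0,I\pm tA_i)$. Here $A_i=R_iA_0R_i^T$, with $R_i$ Haar distributed on $SO(r)$. The other coordinates are independent with unit variance, and the last has mean $iH$.

For (a), all the $R_i$ are equal and the sources use $A_0$. For (b), the $R_i$ are independent and all outlooks have the same law. The expected number $n_*$ of samples whose law depends on $A_i$ is $n$ in (a), and $2(n+2mN)/c$ in (b).

Tell the learner which pair contains the test point. This can only help it, and the change in the Bayes risk tends to zero uniformly as $H\to\infty$. Fix a pair and drop its index. After averaging over the remaining coordinates and its own randomness, the learner's rule is a function $f:\mathbb R^r\to[-1,1]$. Its excess risk on this pair is at least
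$$\frac12\mathrm{TV}(p_+,p_-)-\frac14\int f\,(p_+-p_-). \tag{18}$$
By (17), the first term is at least $\eta/C$.

Let $\varphi$ be the standard Gaussian density. A Gaussian integral gives
$$\big\|(p_+-p_-)/\varphi\big\|_{L^2(\varphi)}^2=2(1-t^2)^{-r/2}-2(1+t^2)^{-r/2}=2\eta^2+O(\eta^4).$$
The component of $(p_+-p_-)/\varphi$ in the second Hermite space is $t\,x^TAx$, whose squared norm is $2\eta^2$. Hence
$$\int f\,(p_+-p_-)\le t\langle A,F\rangle+C\eta^2,\qquad F=\mathbb E_\varphi\big[f(x)(xx^T-I)\big],\qquad\|F\|\le\sqrt2 .$$

For fixed $F$, the function $R\mapsto\langle RA_0R^T,F\rangle$ has mean zero and Lipschitz constant at most $2\|F\|$. By concentration on $SO(r)$ (Meckes, 2019, Chapter 5), it is $C/\sqrt r$-subgaussian.

The mutual information between $A$ and the data is at most $n_*\mathrm{KL}(p_\pm\|\varphi)\le n_*\eta^2$. The Donsker–Varadhan inequality now gives
$$\mathbb E\langle A,F\rangle\lesssim\eta\sqrt{n_*/r}.$$
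So the expectation of (18) is at least $\eta/C-C\eta^2(1+\sqrt{n_*}/r)$. Take $\eta$ to be a small multiple of $\min\{1,r/\sqrt{n_*}\}$, average over the pairs, and take $H$ large. ∎

### A.4 Proof of Proposition 4

*Proof.* Take a graph with $d$ vertices, none isolated, and $q$ edges. We construct centered classes with target covariance $I+A_y/10$ and source covariance $I+B_y/10$:

- One class has $A_y=B_y=0$ and weight $1/2$.
- Each vertex $a$ has $A_y=B_y=e_ae_a^T$ and weight $\deg(a)/(6q)$.
- Each edge $ab$ has $A_y=(e_a+e_b)(e_a+e_b)^T$, $B_y=(e_a-e_b)(e_a-e_b)^T$ and weight $1/(6q)$.

Suppose that the best cut leaves a fraction $\eta$ of the edges uncut. Its diagonal sign matrix satisfies Assumption 1 with $\varepsilon_0\lesssim\eta$.

Let $\hat G$ have loss $\eta'\lesssim\eta$. We may assume that $\eta'$ is below a small constant, since otherwise any cut is a constant-factor approximation. The bound (17) remains valid for arbitrary means, up to a factor of two, as one sees by subtracting two independent samples.

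The first class shows that the linear part of $\hat G$ is within $C\sqrt{\eta'}$ of its orthogonal polar factor $R$, in Frobenius norm. All the $A_y$ and $B_y$ have bounded norm, so (17) applied to the other classes gives
$$\sum_yw_y\|RA_yR^T-B_y\|^2\lesssim\eta' .$$

Let $s_a\in\{\pm1\}$ be the sign of $R_{aa}$, and let $\rho_a=\|Re_a-s_ae_a\|$. Then
$$\rho_a^2\le2(1-R_{aa}^2)=\|Re_ae_a^TR^T-e_ae_a^T\|^2 .$$
If $y=ab$ is an edge with $s_a=s_b$, then
$$\sqrt8=\|A_y-B_y\|\le\|RA_yR^T-B_y\|+\sqrt8\,(\rho_a+\rho_b).$$
Squaring and summing over these edges shows that the cut $s$ leaves a fraction $O(\eta')=O(\eta)$ of the edges uncut. ∎
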